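# An elementary proof of the generalized Fenchel-Moreau theorem for convex vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tinh and Kim (*Fixed Point Theory Appl.* 2013:328, 2013) proved that a function from a nonempty convex subset of $\mathbb R^n$ to $\mathbb R^m$ equals its biconjugate map exactly when it is closed and convex, provided the ordering cone is closed, convex and pointed and has nonempty interior. We give a short, self-contained proof by means of affine minorants. It needs neither continuity of convex vector functions nor convergence properties of subgradients. It also applies to every nonzero closed convex pointed cone, with or without interior points.

**MSC:** 26B25; 49N15; 90C29

**Keywords:** convex vector function; affine minorant; biconjugate map; Fenchel-Moreau theorem

## 1 Introduction

The Fenchel-Moreau theorem, on which convex duality rests, expresses the fact that a proper closed convex function is the supremum of its affine minorants. For real functions one obtains these minorants by separating points from the epigraph.

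For vector functions there are two obstacles. A separating hyperplane gives a minorant of only one scalarization, and a bounded set of vectors may have no least upper bound. Suprema of affine operators were studied by Borwein, Penot and Théra [2], while Hamel [4] and Schrage [8] obtained biconjugation theorems using half-space-valued minorants. Tan and Tinh [9] defined conjugate maps through linear operators and minimal upper bounds. For these maps the Fenchel-Moreau theorem is due to Tinh and Kim [11, Theorem 3.9]. Their proof, the only one we know, draws on the existence of subgradients [5], on the continuity of closed convex vector functions along segments [10], and on several results of [9]. Among the latter are a limit theorem for subgradients and a calculus of suprema and conjugates.

The purpose of this note is to prove the same theorem more simply. Tinh and Kim first compute the values of the biconjugate by a limiting process, and then determine its domain by moving along a segment in its epigraph. We observe that the segment argument, applied directly to affine minorants, gives the values and the domain at once, so the limiting process can be discarded. Two auxiliary facts remain, and we prove each in a few lines. No result on vector functions is assumed, and the interior of the ordering cone plays no role. The second-order characterization of convexity in [11] is an independent result and is not treated here.

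Section 2 fixes the notation and proves the two auxiliary facts. Section 3 contains the proof of the theorem.

## 2 Preliminaries

Throughout, $C\subseteq\mathbb R^m$ is a closed convex cone which is pointed, that is, $C\cap(-C)=\{0\}$, and $C\neq\{0\}$. The last condition holds in particular when $\operatorname{int}C\ne\emptyset$. We write $y\preceq y'$ for $y'-y\in C$. Since $C$ is closed, such inequalities pass to limits.

We use three textbook facts [7, Sections 6, 11 and 23].

- A point outside a nonempty closed convex subset of a Euclidean space can be strongly separated from it by a hyperplane.
- A nonempty convex set $D\subseteq\mathbb R^n$ has nonempty relative interior, and $(1-t)x+tu\in\operatorname{ri}D$ whenever $x\in\overline D$, $u\in\operatorname{ri}D$ and $0<t\le1$.
- A real convex function on an open interval has a finite right derivative at every point.

**Remark 2.1** We may and do assume that $C\subseteq\mathbb R^m_+$. Indeed, if every linear functional that is nonnegative on $C$ vanishes at $y$, then $\pm y\in C$ by separation, so $y=0$. These functionals therefore contain a basis of the dual space, which we take as coordinates. None of the notions below depends on the choice of linear coordinates.

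**Definition 2.2** [9] For $S\subseteq\mathbb R^m$, put

$$\operatorname{Min}S:=\{s\in S:\ s'\in S,\ s'\preceq s\ \Rightarrow\ s'=s\}.$$

For nonempty $S$, put

$$\operatorname{Ub}S:=\{b\in\mathbb R^m:\ s\preceq b\ \ \forall s\in S\},\qquad \operatorname{Sup}S:=\operatorname{Min}(\operatorname{Ub}S).$$

The first auxiliary fact is due to Tan and Tinh [9, Theorem 2.16, Remark 2.18].

**Lemma 2.3** *For every nonempty $S\subseteq\mathbb R^m$, we have $\operatorname{Ub}S=\operatorname{Sup}S+C$.*

*Proof* The inclusion $\supseteq$ is clear. Let $b\in\operatorname{Ub}S$ and $s\in S$. The set $K=\{y\in\operatorname{Ub}S: y\preceq b\}$ is closed, contains $b$, and lies in the box $\prod_i[s_i,b_i]$. Hence $y_1+\dots+y_m$ attains its minimum on $K$ at some $b'$. Any other upper bound $y\preceq b'$ would belong to $K$ and have a smaller coordinate sum. Thus $b'\in\operatorname{Sup}S$ and $b\in b'+C$. □

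Let $D\subseteq\mathbb R^n$ be nonempty and convex, and let $f:D\to\mathbb R^m$. Its epigraph is

$$\operatorname{epi}f:=\{(x,y)\in D\times\mathbb R^m: f(x)\preceq y\}.$$

The function $f$ is *closed* if $\operatorname{epi}f$ is closed in $\mathbb R^n\times\mathbb R^m$. It is *convex* if $\operatorname{epi}f$ is convex or, equivalently, if

$$f((1-t)x+tu)\preceq(1-t)f(x)+tf(u),\qquad \forall x,u\in D,\ t\in[0,1].$$

An *affine minorant* of $f$ is an affine map $a:\mathbb R^n\to\mathbb R^m$ with $a\preceq f$ on $D$. The set of these maps is denoted by $\mathcal A(f)$.

The second auxiliary fact is the existence of subgradients [5, Theorem 4.12]; see also [12]. Our induction is a variant of the construction by directional derivatives due to Fel'dman [3] and Borwein [1], whose history is described in [6].

**Lemma 2.4** *If $f$ is convex and $z\in\operatorname{ri}D$, then some $a\in\mathcal A(f)$ satisfies $a(z)=f(z)$.*

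*Proof* We use induction on $d=\dim D$. For $d=0$, take a constant map. Let $d\ge1$. After translations we may assume that $z=0$ and $f(0)=0$. Put $V=\operatorname{span}D$. By Remark 2.1 the coordinates of $f$ are real convex functions, so

$$p(h):=\lim_{t\downarrow0}\frac{f(th)}{t}$$

exists for every $h\in V$. The map $p$ is positively homogeneous and inherits convexity from $f$, so it is subadditive. Moreover, $p\preceq f$ on $D$, because $f(th)\preceq tf(h)$ for $h\in D$ and $0<t\le1$.

Choose a nonzero linear functional $\xi$ on $V$ and a point $v$ of the hyperplane $H=\{h\in V:\xi(h)=1\}$. By induction, $p|_H$ has an affine minorant that equals $p(v)$ at $v$. Since $0\notin H$, this minorant agrees on $H$ with a linear map $A:\mathbb R^n\to\mathbb R^m$. By homogeneity, $A(h)\preceq p(h)$ whenever $\xi(h)>0$. For arbitrary $h\in V$ and large $r>0$ we have $\xi(h+rv)>0$, and hence

$$A(h)+rp(v)=A(h+rv)\preceq p(h+rv)\preceq p(h)+rp(v).$$

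Therefore $A\preceq p\preceq f$ on $D$, and $A(0)=f(0)$. □

## 3 Generalized Fenchel-Moreau theorem

In this section $f$ is a function from a nonempty convex set $D\subseteq\mathbb R^n$ to $\mathbb R^m$, and $\mathcal L$ is the space of linear maps from $\mathbb R^n$ to $\mathbb R^m$.

**Definition 3.1** [9, Definitions 3.1 and 3.2] The *conjugate map* of $f$ is

$$f^*(A):=\operatorname{Sup}\{A(u)-f(u):u\in D\},\qquad A\in\mathcal L.$$

When $\operatorname{dom}f^*:=\{A:f^*(A)\neq\emptyset\}$ is nonempty, the *biconjugate map* of $f$ is

$$f^{**}(x):=\operatorname{Sup}\bigcup_{A\in\mathcal L}[A(x)-f^*(A)],\qquad x\in\mathbb R^n.$$

As in [11], the equality $f=f^{**}$ means that $f^{**}$ is defined, that $f^{**}(x)=\{f(x)\}$ for $x\in D$, and that $f^{**}(x)=\emptyset$ for $x\notin D$.

Consider the sets

$$E:=\bigcap_{a\in\mathcal A(f)}\operatorname{epi}a,\qquad E(x):=\{y:(x,y)\in E\}.$$

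The set $E$ is closed and convex, being an intersection of such sets, and it contains $\operatorname{epi}f$.

**Lemma 3.2** *The map $f^{**}$ is defined if and only if $\mathcal A(f)\ne\emptyset$. In that case, for every $x\in\mathbb R^n$,*

$$f^{**}(x)=\operatorname{Min}E(x),\qquad E(x)=f^{**}(x)+C. \tag{1}$$

*Proof* The map $u\mapsto A(u)-b$ belongs to $\mathcal A(f)$ exactly when $b$ is an upper bound of $\{A(u)-f(u):u\in D\}$. By Lemma 2.3, this means $b\in f^*(A)+C$. The first assertion follows, and also

$$\{a(x):a\in\mathcal A(f)\}=S-C,\qquad\text{where } S=\bigcup_{A\in\mathcal L}[A(x)-f^*(A)].$$

Thus $E(x)=\operatorname{Ub}(S-C)=\operatorname{Ub}S$. Now (1) follows from the definition of $f^{**}$ and Lemma 2.3. □

The next lemma is the main step. Its proof begins with the classical device of tilting a minorant [7, Theorem 12.1], which also underlies [11, Lemma 3.7]. It ends with the segment argument mentioned in the introduction.

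**Lemma 3.3** *If $f$ is convex, then $\mathcal A(f)\neq\emptyset$ and $E=\overline{\operatorname{epi}f}$.*

*Proof* Fix $u\in\operatorname{ri}D$. Lemma 2.4 provides some $a_0\in\mathcal A(f)$. We already know that $\overline{\operatorname{epi}f}\subseteq E$, so let $(x,y)\in E$.

Suppose that $x\notin\overline D$. By separation, there is a real affine function $\ell$ with $\ell\le0$ on $D$ and $\ell(x)=1$. Take $c\in C\setminus\{0\}$. For every $k>0$, the map $a_0+k\,\ell(\cdot)\,c$ belongs to $\mathcal A(f)$, so $a_0(x)+kc\preceq y$. Dividing by $k$ and letting $k\to\infty$ gives $c\preceq0$, contrary to pointedness.

Hence $x\in\overline D$, and $z=(1-t)x+tu$ lies in $\operatorname{ri}D$ for each $t\in(0,1]$. By Lemma 2.4, there is $a\in\mathcal A(f)$ with $a(z)=f(z)$. Then

$$f(z)=(1-t)a(x)+t\,a(u)\preceq(1-t)y+tf(u).$$

In other words, $(1-t)(x,y)+t(u,f(u))\in\operatorname{epi}f$. Letting $t\downarrow0$, we obtain $(x,y)\in\overline{\operatorname{epi}f}$. □

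**Theorem 3.4** (*Generalized Fenchel-Moreau theorem*) *Let $\mathbb R^m$ be ordered by a closed convex pointed cone $C\ne\{0\}$, let $D\subseteq\mathbb R^n$ be nonempty and convex, and let $f:D\to\mathbb R^m$. Then $f=f^{**}$ if and only if $f$ is closed and convex.*

*Proof* $\Rightarrow$: The second equality in (1) gives $E=\operatorname{epi}f$. Hence $\operatorname{epi}f$ is closed and convex.

$\Leftarrow$: By Lemmas 3.2 and 3.3, $f^{**}$ is defined and $E=\operatorname{epi}f$. The first equality in (1) gives $f^{**}(x)=\operatorname{Min}(f(x)+C)=\{f(x)\}$ for $x\in D$, and $f^{**}(x)=\emptyset$ for $x\notin D$. □

The case $\operatorname{int}C\ne\emptyset$ is [11, Theorem 3.9], and the case $m=1$, $C=\mathbb R_+$ is the classical theorem on $\mathbb R^n$. The condition $C\ne\{0\}$ cannot be omitted, as the following example shows.

**Example 3.5** Let $n=m=1$, $C=\{0\}$, and $f=0$ on $D=[0,1]$. Then $f$ is closed and convex. We have $f^*(0)=\{0\}$ and $f^*(A)=\emptyset$ for $A\ne0$. Thus $f^{**}(x)=\{0\}$ for every $x\in\mathbb R$, and $f^{**}\neq f$.
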